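# The Worst Worker in GADMM: A Maximum Principle and a Sharp $N^{1/4}$ Overshoot

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group Alternating Direction Method of Multipliers (GADMM) trains a model on a chain of $N$ workers, and its convergence theory controls errors summed over the chain. We ask what happens at a single worker when every initial error is at most $\Delta$. For scalar models we prove a maximum principle: no worker's error ever exceeds $\Delta$, and after $k$ iterations all neighbors agree to within $3\Delta/\sqrt k$, for every $N$. Both statements fail in dimension two. In every dimension $d\ge2$, the worst-case error of a worker over convex losses is

$$\Theta\Big(1+\min\{k,\,N^2/k\}^{1/4}\Big)\,\Delta ,$$

which peaks at order $N^{1/4}\Delta$. Moreover, two neighbors can still disagree by $\Omega(\Delta)$ after $N/2$ iterations. The peak occurs already for noise-free linear regression in dimension three, with zero initialization and any fixed penalty. Finally, we show that Halpern anchoring restores both scalar guarantees, up to absolute constants, in every dimension and with no additional communication.

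## 1. Introduction

In decentralized learning, $N$ workers minimize a sum of private losses by exchanging models with their neighbors. Elgabli et al. (2019) proposed GADMM for this task. The workers form a chain, and the odd and even workers update in turn. The authors prove convergence for convex losses using a Lyapunov function, and they observe experimentally that the average disagreement between neighbors goes to zero.

These are statements about the chain as a whole. However, there is no server to average the models, so a worker that stops at iteration $k$ uses its own. The largest individual error also determines the region in which the losses are evaluated and the numerical range of the messages. The Lyapunov function only shows that initial errors of size $\Delta$ lead to errors of size at most $\sqrt N\Delta$. This raises the following question.

> *If every worker starts close to the solution, can GADMM concentrate their small errors into a large error at one worker or on one link?*

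It can, exactly when the model has at least two coordinates. Table 1 summarizes the answer. The concentration comes from dispersion. Errors travel along the chain as waves, and when the flat directions of the losses rotate from worker to worker, different wavelengths travel at different speeds. They can therefore reach one worker simultaneously.

| Method | Largest worker error | Largest link disagreement |
|---|---|---|
| GADMM, $d=1$ | $\le\Delta$ | $\le 3\Delta/\sqrt k$ |
| GADMM, $d\ge2$, $k\le N/2$ | $\Theta(k^{1/4}\Delta)$ | $\Theta(\Delta)$ |
| Anchored GADMM, any $d$ | $\le5\Delta$ | $\le12\Delta/\sqrt k$ |

*Table 1: Worst-case behavior over convex losses at a large iteration $k$. All constants are absolute.*

## 2. Related Works and Contributions

**Decentralized ADMM.** GADMM is a two-block ADMM, as is the method of Mota et al. (2013) on bipartite graphs. It is therefore an instance of Douglas–Rachford splitting (Gabay, 1983; Eckstein and Bertsekas, 1992). The known Euclidean estimates (He and Yuan, 2015; Davis and Yin, 2016) give $O(\sqrt N\Delta)$ for the worst worker and $O(\sqrt{N/k}\,\Delta)$ for the worst link. The effect of the network on linear rates is studied by Shi et al. (2014), Iutzeler et al. (2016) and Makhdoumi and Ozdaglar (2017).

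The closest antecedent of our maximum principle is in França and Bento (2020). For a quadratic consensus problem, they describe ADMM as a lifted Markov chain that may have negative entries, and they give a ring example with none. Our scalar result applies to arbitrary convex losses.

**Worst-Agent Performance and Transients.** Colla and Hendrickx (2024) evaluate the worst agent's error in the EXTRA algorithm by semidefinite programming. They find numerically that it grows with the number of agents, more slowly than the bound inherited from the average error. Mohammadi et al. (2021) quantify the Euclidean transient growth of momentum methods in terms of the condition number. The growth studied here occurs while the Euclidean distance to a fixed point decreases. In control theory, boundedness uniformly in the length of a chain is called string stability (Swaroop and Hedrick, 1996).

**Maximum-Norm Stability.** Difference schemes that are stable in $L^2$ can grow polynomially in the maximum norm (Thomée, 1965; Brenner et al., 1975). We take from this literature the use of oscillatory data and van der Corput's estimate. We also use the fact that Douglas–Rachford splitting on two subspaces acts by damped rotations (Bauschke et al., 2014).

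**Anchoring.** The iteration of Halpern (1967) has Euclidean residual $O(1/k)$ (Lieder, 2021), and its use to accelerate ADMM is established (Kim, 2021; Chen et al., 2026). Section 6 applies this known iteration to the chain. Its per-worker guarantee is what we add.

**Contribution.** We determine the worst-case error of a single GADMM worker, up to absolute constants, for every $N$, $k$ and $d$. This replaces the known factor $\sqrt N$ by $1$ when $d=1$ and by a sharp $N^{1/4}$ when $d\ge2$. We also show that the worst link has a convergence rate uniform in $N$ if and only if $d=1$, and that anchoring gives uniform bounds for all $d$. We are not aware of earlier matching bounds of this kind for decentralized ADMM.

Section 3 states the problem, and Section 4 rewrites GADMM in variables attached to links. Section 5 contains the main results. Section 6 treats anchoring, and Section 7 concludes. The proofs are in the appendices.

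## 3. Problem Formulation

Let $N$ be even, and let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. The problem is

$$\min\ \sum_{n=1}^N f_n(\theta_n)\quad\text{s.t.}\quad\theta_n=\theta_{n+1},\quad n=1,\dots,N-1 .$$

We assume that a saddle point exists, and we fix any one. This is a pair $(\theta^\star,\lambda^\star)$ with

$$0\in\partial f_n(\theta^\star)+\lambda_n^\star-\lambda_{n-1}^\star\quad\text{for all }n,\qquad\lambda_0^\star=\lambda_N^\star=0. \tag{1}$$

For a penalty $\rho>0$, the augmented Lagrangian is

$$\mathcal L_\rho=\sum_{n=1}^N f_n(\theta_n)+\sum_{n=1}^{N-1}\Big(\langle\lambda_n,\theta_n-\theta_{n+1}\rangle+\frac\rho2\|\theta_n-\theta_{n+1}\|^2\Big).$$

Odd workers are *heads* and even workers are *tails*. Iteration $k+1$ of GADMM has three steps.

1. The heads minimize $\mathcal L_\rho$ over their models, given $\lambda^k$ and the tails' models.
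2. The tails minimize $\mathcal L_\rho$ over their models, given $\lambda^k$ and the heads' new models.
3. The multipliers become $\lambda_n^{k+1}=\lambda_n^k+\rho(\theta_n^{k+1}-\theta_{n+1}^{k+1})$.

We study the largest error and the largest consensus violation,

$$\mathcal E_k=\max_n\|\theta_n^k-\theta^\star\|,\qquad\mathcal V_k=\max_n\|\theta_n^k-\theta_{n+1}^k\|,$$

relative to the largest initial error

$$\Delta=\max_n\|\theta_n^0-\theta^\star\|+\rho^{-1}\max_n\|\lambda_n^0-\lambda_n^\star\| .$$

Elgabli et al. use the *zero initialization* $\theta^0=0$, $\lambda^0=0$. If $\theta^\star$ minimizes every loss, we may then take $\lambda^\star=0$ and $\Delta=\|\theta^\star\|$. For heterogeneous data, $\Delta$ may itself depend on $N$, and our results measure the amplification beyond this.

The letters $c,C$ and the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ are absolute. We write

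$$\Gamma(N,k)=\Big(\frac{\min\{k,N\}^2}{k}\Big)^{1/4}=\min\{k,\,N^2/k\}^{1/4}.$$

## 4. GADMM in Link Variables

Link $e$ joins workers $e$ and $e+1$. Let $h(e)$ be its head and $t(e)$ its tail. Define

$$\mu_e^k=(-1)^{e+1}\lambda_e^k/\rho,\qquad z_e^k=\theta_{t(e)}^k-\mu_e^k,\qquad w_e^k=\theta_{t(e)}^k+\mu_e^k ,$$

and define $\mu^\star,z^\star,w^\star$ in the same way. For a family $v=(v_e)$, put $\|v\|_2^2=\sum_e\|v_e\|^2$ and $\|v\|_\infty=\max_e\|v_e\|$.

Given inputs $v_e$ on its $\delta_n\in\{1,2\}$ links, worker $n$ responds with

$$\theta_n(v)=\arg\min_\theta\Big\{f_n(\theta)+\frac\rho2\sum_{e\ni n}\|\theta-v_e\|^2\Big\}.$$

This is the proximal map of $f_n/(\rho\delta_n)$ at the mean of the inputs, so it is nonexpansive in that mean. Its optimality condition is

$$g_n(v):=\sum_{e\ni n}\big(v_e-\theta_n(v)\big)\in\rho^{-1}\partial f_n(\theta_n(v)).$$

Set $(J_hv)_e=\theta_{h(e)}(v)$ and $(J_tv)_e=\theta_{t(e)}(v)$, and let

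$$R_h=2J_h-I,\qquad R_t=2J_t-I,\qquad S=R_hR_t .$$

We write $\theta_h^k$ and $\theta_t^k$ for the link families $(\theta^k_{h(e)})_e$ and $(\theta^k_{t(e)})_e$. The first lemma collects standard facts. It applies to any chain of alternating heads and tails, and $m$ denotes the number of links.

**Lemma 1.** *(i) For $k\ge0$,*

$$\theta_h^{k+1}=J_hz^k,\quad w^{k+1}=\tfrac12(w^k+R_hz^k),\quad\theta_t^{k+1}=J_tw^{k+1},\quad z^{k+1}=R_tw^{k+1}. \tag{2}$$

*The starred variables are stationary for (2), and $w^{k+1}=\frac12(w^k+Sw^k)$ for $k\ge1$.*

*(ii) The maps $R_h,R_t,J_h,J_t$ are nonexpansive in $\|\cdot\|_2$.*

*(iii) For $k\ge1$, we have $\|w^k-w^\star\|_2\le\sqrt m\,\Delta$ and $\|w^{k+1}-w^k\|_2\le\sqrt{m/k}\,\Delta$.*

*(iv) For $k\ge1$, we have $\|\theta_h^{k+1}-\theta_t^{k+1}\|\le\|w^{k+1}-w^k\|$ in every norm in which $R_t$ is nonexpansive.*

Information moves two links per iteration. This allows us to shorten the chain.

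**Lemma 2.** *Fix $k\ge1$ and a worker $n$. Keep only the workers within distance $2k$ of $n$. After adding linear terms to the losses of the two end workers, the restriction of $(\theta^\star,\lambda^\star)$ is a saddle point of the shortened problem. With the restricted initialization, GADMM on this problem produces the same $\theta_n^k$. If $n$ is a tail, it also produces the same $\theta_{n\pm1}^k$.*

Both lemmas are proved in Appendix A. By Lemma 2, we may assume $m\le4\min\{k,N\}$ when bounding $\mathcal E_k$ or $\mathcal V_k$.

## 5. Per-Worker Convergence Analysis

We begin with scalar models.

**Theorem 3 (Maximum principle).** *If $d=1$, then for all $N$, $\rho$ and $k\ge1$,*

$$\mathcal E_k\le\Delta,\qquad\mathcal V_k\le3\Delta/\sqrt k .$$

The proof is in Appendix B. A worker with two links transmits a fraction of each incoming scalar error and reflects the rest, so it cannot create a new maximum. For coordinate-separable losses, the theorem applies to each coordinate. The argument needs degree at most two: a worker with zero loss and $\delta\ge3$ links has a reflection of maximum norm $3-4/\delta>1$.

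For vector models we use a discrete Agmon inequality in place of the maximum principle.

**Lemma 4.** *For any link family $w$, give the tails the models $J_tw$ and the heads the models $J_hR_tw$. These models satisfy $\theta_h-\theta_t=\frac12(Sw-w)$ and*

$$\max_n\|\theta_n-\theta^\star\|^2\le\frac{\|w-w^\star\|_2^2}{m}+\|w-w^\star\|_2\,\|Sw-w\|_2 .$$

**Theorem 5 (Upper bounds).** *For all $d$, $N$, $\rho$ and $k\ge1$:*

*(i) $\mathcal E_k\le\Delta\sqrt{1+12\,\Gamma(N,k)^2}$.*

*(ii) $\mathcal V_k\le3\Delta\sqrt{\min\{k,N\}/k}$.*

*(iii) If every $f_n$ has an $L$-Lipschitz gradient, then also $\mathcal E_k\le\Delta\exp(2kL/\rho)$.*

These are also proved in Appendix B. Our main result gives the corresponding lower bounds.

**Theorem 6 (Lower bounds).** *There are $c,C>0$ such that the following hold for every $\rho>0$.*

*(i) Let $C\le k\le N/2$. There are $N$ lines in $\mathbb R^2$ whose intersection is a single point $\theta^\star$, with $\|\theta^\star\|=1$, such that GADMM on their indicator functions, with zero initialization, satisfies*

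$$\mathcal E_k\ge c\,k^{1/4}\qquad\text{and}\qquad\mathcal V_k\ge c .$$

*(ii) Let $\Gamma(N,k)\ge C$. There are $N$ lines through the origin of $\mathbb R^2$ and an initialization with $\Delta\le1$ such that GADMM on their indicator functions satisfies $\mathcal E_k\ge c\,\Gamma(N,k)$.*

*(iii) Let $L>0$, $k\min\{1,L/\rho\}\ge C$ and $N\ge4k+2$. There are regression losses*

$$f_n(\theta)=\tfrac12\|X_n(\theta-\theta^\star)\|^2,\qquad X_n\in\mathbb R^{2\times3},\quad X_nX_n^\top=LI,\quad\|\theta^\star\|=1,$$

*whose sum has the unique minimizer $\theta^\star$, such that GADMM with zero initialization satisfies*

$$\mathcal E_k\ge c\,\big(k\min\{1,L/\rho\}\big)^{1/4}.$$

The proof occupies Appendices C–E, and its idea is as follows. If consecutive lines meet at angle $\varphi$, a wave of wavenumber $\xi$ has frequency $\omega=\arccos(\cos\varphi\cos\xi)$ and shrinks by the factor $\cos\omega$ per iteration. Waves with $\varphi,\xi\asymp k^{-1/2}$ survive for $k$ iterations and have different speeds. We choose their phases so that errors spread over about $k$ workers gather on about $\sqrt k$ workers, which multiplies their height by $k^{1/4}$. An angle of order $k^{-1/4}$ between the last two lines converts this height into a constant violation. To obtain the zero initialization, we encode the required wave in the directions of the lines.

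**Corollary 7.** *For every $d\ge2$, $\rho$, $N$ and $k\ge1$, the supremum of $\mathcal E_k/\Delta$ over losses, saddle points and initializations is $\Theta(1+\Gamma(N,k))$. Its supremum over $k$ is $\Theta(N^{1/4})$.*

*Proof.* Combine Theorem 5(i) with Theorem 6(ii), embedding the lines in $\mathbb R^d$. When $\Gamma<C$, zero losses with zero initialization and any unit vector $\theta^\star$ give the ratio $1$. ∎

Theorems 5(iii) and 6(iii) also identify the role of the penalty. For $L$-smooth losses with $d\ge3$, $N\ge4k+2$ and $k\to\infty$, the worst-case ratio $\mathcal E_k/\Delta$ stays bounded if and only if $kL/\rho$ does.

## 6. Extension to Anchored Updates

Lemma 4 suggests a remedy. On a chain with $m\asymp k$ links, its right-hand side is $O(\Delta^2)$ as soon as the relative fixed-point residual is $O(1/k)$. Halpern's iteration for $S$ has this rate, and it can be run with the messages of GADMM.

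> **Algorithm 1: Anchored GADMM**
>
> Perform the first head update of GADMM. Both ends of each link store $w_e^1=\theta_{h(e)}^1+\mu_e^0$. For $k=1,2,\dots$:
>
> 1. Each tail computes $\theta_n^k=\theta_n(w^k)$ and sends it to its neighbors.
> 2. Each head forms $z_e^k=2\theta_{t(e)}^k-w_e^k$, computes $\theta_n^{k+1}=\theta_n(z^k)$ and sends it to its neighbors.
> 3. Both ends of each link set
> $$w_e^{k+1}=\frac1{k+1}\,w_e^1+\frac k{k+1}\Big(w_e^k+2\big(\theta_{h(e)}^{k+1}-\theta_{t(e)}^k\big)\Big).$$

Each worker still solves one subproblem and transmits one model per iteration. It stores one additional vector per link.

**Theorem 8.** *For all $d$, $N$ and $\rho$, the models of Algorithm 1 converge to a common minimizer of $\sum_nf_n$. For every $k\ge1$,*

$$\mathcal E_k\le5\Delta,\qquad\mathcal V_k\le\frac{12\,\Delta\sqrt{\min\{k,N\}}}{k}\le\frac{12\Delta}{\sqrt k}.$$

The proof is in Appendix F.

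## 7. Conclusions and Future Work

GADMM is stable worker by worker for scalar models. For vector models it can amplify the largest initial error by a factor of order $N^{1/4}$, and by no more. Its average consensus violation is $O(\Delta/\sqrt k)$ by Lemma 1, but the violation on the worst link has no decay uniform in $N$. Anchoring removes both effects.

The lower bounds are asymptotic worst-case results. The instances depend on $k$, and we have not optimized the constants or measured the effect on real data. We leave open the exact dependence of the overshoot on $L/\rho$, the sharpness of Theorem 5(ii) for $k\gg N$, and the corresponding exponents on other graphs.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1(i).* The term of $\mathcal L_\rho$ belonging to link $e$ equals $\frac\rho2\|\theta_{h(e)}-\theta_{t(e)}+\mu_e\|^2-\frac\rho2\|\mu_e\|^2$. Hence $\theta_h^{k+1}=J_hz^k$ and $\theta_t^{k+1}=J_t(\theta_h^{k+1}+\mu^k)$. The dual update reads

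$$\mu^{k+1}=\mu^k+\theta_h^{k+1}-\theta_t^{k+1}. \tag{3}$$

Therefore $w^{k+1}=\theta_h^{k+1}+\mu^k=J_hz^k+\frac12(w^k-z^k)$ and $z^{k+1}=2\theta_t^{k+1}-w^{k+1}$, which gives (2). Condition (1) says that every head responds to $z^\star$ with $\theta^\star$ and every tail responds to $w^\star$ with $\theta^\star$. Thus $R_hz^\star=w^\star$ and $R_tw^\star=z^\star$.

*Proof of (ii).* Consider one worker with inputs $v,\tilde v$ and responses $\theta,\tilde\theta$. Put $g=\sum_e(v_e-\theta)$ and $\tilde g=\sum_e(\tilde v_e-\tilde\theta)$, with sums over its links. Expanding the squares gives

$$\sum_e\|(2\tilde\theta-\tilde v_e)-(2\theta-v_e)\|^2=\sum_e\|\tilde v_e-v_e\|^2-4\langle\tilde\theta-\theta,\tilde g-g\rangle. \tag{4}$$

This identity holds even if the two responses come from different losses. For a single loss, the inner product is nonnegative by monotonicity of $\partial f_n$. Summing over heads or over tails proves the claim for $R_h$ and $R_t$. The claim for $J=\frac12(I+R)$ follows.

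*Proof of (iii).* Both $\|w^0-w^\star\|_\infty$ and $\|z^0-z^\star\|_\infty$ are at most $\Delta$, so (2) gives $\|w^1-w^\star\|_2\le\sqrt m\Delta$. For $k\ge1$, nonexpansiveness of $S$ and the parallelogram law give

$$\|w^{k+1}-w^\star\|_2^2+\|w^{k+1}-w^k\|_2^2\le\|w^k-w^\star\|_2^2 .$$

The increments $\|w^{k+1}-w^k\|_2$ are nonincreasing because $\frac12(I+S)$ is nonexpansive. Summing the inequality proves (iii).

*Proof of (iv).* Use (3) and $\mu^k=\frac12(w^k-R_tw^k)$, which holds for $k\ge1$. ∎

*Proof of Lemma 2.* If worker $j$ loses its right link, add $\langle\lambda_j^\star,\theta\rangle$ to its loss. If it loses its left link, add $-\langle\lambda_{j-1}^\star,\theta\rangle$. This preserves (1).

Call the head and tail updates of iteration $i$ rounds $2i-1$ and $2i$. We claim that an output in round $r\ge1$ is unchanged if its worker is within distance $2k-r$ of $n$. Such a worker keeps its loss and its links. Its inputs depend only on the initial data on those links and on earlier outputs of itself and its neighbors. The claim follows by induction on $r$. Rounds $2k-1$ and $2k$ give the lemma. ∎

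## Appendix B. Proofs of the Upper Bounds

*Proof of Theorem 3.* Suppose the two inputs of an interior worker change by $\alpha$ and $\beta$. A scalar proximal map is nondecreasing and nonexpansive, so the response changes by $\eta(\alpha+\beta)/2$ for some $\eta\in[0,1]$. The two reflected outputs change by

$$\eta\beta-(1-\eta)\alpha\qquad\text{and}\qquad\eta\alpha-(1-\eta)\beta .$$

Both are at most $\max\{|\alpha|,|\beta|\}$ in absolute value. At an end worker, the change is $(2\eta-1)\alpha$. Thus $R_h$ and $R_t$ are nonexpansive in $\|\cdot\|_\infty$. By (2), $\|w^k-w^\star\|_\infty\le\Delta$ and $\|z^k-z^\star\|_\infty\le\Delta$ for all $k$. Hence $\mathcal E_k\le\Delta$.

For the second bound we use the following case of a theorem of Cominetti et al. (2014). If $S$ is a nonexpansive self-map of a convex set $K$ in a normed space and $x_{j+1}=\frac12(x_j+Sx_j)$, then

$$\|x_j-Sx_j\|\le\frac{2\operatorname{diam}K}{\sqrt{\pi j}}\qquad(j\ge1).$$

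Take for $K$ the $\|\cdot\|_\infty$-ball of radius $\Delta$ about $w^\star$, and let $x_j=w^{j+1}$. For $k\ge3$, Lemma 1(iv) gives

$$\mathcal V_k\le\tfrac12\|w^{k-1}-Sw^{k-1}\|_\infty\le\frac{2\Delta}{\sqrt{\pi(k-2)}}\le\frac{2\Delta}{\sqrt k}.$$

For $k\le2$, use $\mathcal V_k\le2\mathcal E_k$. ∎

*Proof of Lemma 4.* We have $Sw=2\theta_h-R_tw=2\theta_h-2\theta_t+w$, which is the first claim.

Put $v_n=\theta_n-\theta^\star$ and $D=\|w-w^\star\|_2$. By Lemma 1(ii), $\|v_h\|_2\le D$ and $\|v_t\|_2\le D$. In particular, $\min_n\|v_n\|^2\le D^2/m$. Summing along the chain and applying the Cauchy–Schwarz inequality,

$$\max_n\|v_n\|^2-\min_n\|v_n\|^2\le\sum_e\|v_{h(e)}-v_{t(e)}\|\,\|v_{h(e)}+v_{t(e)}\|\le\tfrac12\|Sw-w\|_2\cdot2D .\qquad∎$$

*Proof of Theorem 5.* At iteration 1, the heads have error at most $\Delta$. Since $w^1=\theta_h^1+\mu^0$, the tails have error at most $2\Delta$. Thus

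$$\mathcal E_1\le2\Delta,\qquad\mathcal V_1\le3\Delta. \tag{5}$$

Now let $k\ge2$. By Lemma 2, assume $m\le4\min\{k,N\}$. Apply Lemma 4 to $w^k$ for the tails and to $w^{k-1}$ for the heads. Lemma 1(iii) gives

$$\mathcal E_k^2\le\Delta^2\Big(1+\frac{2m}{\sqrt{k-1}}\Big)\le\Delta^2\big(1+8\sqrt2\,\Gamma(N,k)^2\big).$$

This proves (i). Lemma 1(iii) and (iv) give $\mathcal V_k\le\Delta\sqrt{m/(k-1)}$, which proves (ii).

For (iii), an interior worker with inputs $v_1,v_2$ has reflected outputs $v_2-\nabla f_n(\theta)/\rho$ and $v_1-\nabla f_n(\theta)/\rho$. The reflection of an end worker is nonexpansive by (4). Hence $R_h$ and $R_t$ are $(1+L/\rho)$-Lipschitz in $\|\cdot\|_\infty$. By (2), $\mathcal E_k\le(1+L/\rho)^{2k}\Delta$. ∎

## Appendix C. Two Lemmas for the Lower Bounds

The first lemma solves GADMM on lines. Let $T_k$ be the Chebyshev polynomial, so that $T_k(\cos\omega)=\cos k\omega$. Given unit vectors $p_n$, define an operator on scalar sequences by

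$$(Mv)_n=\frac1{\delta_n}\sum_{j\sim n}\langle p_n,p_j\rangle\,v_j ,$$

where $j\sim n$ runs over the neighbors of $n$. On a finite chain, $M$ is self-adjoint for the inner product with weights $\delta_n$. Its absolute row sums are at most $1$, so its spectrum lies in $[-1,1]$.

**Lemma 9.** *Let $f_n$ be the indicator of $\mathbb Rp_n$, and let $\lambda^0=0$. For $k\ge1$, write $\theta_n^k=a_n^kp_n$ at heads and $\theta_n^k=b_n^kp_n$ at tails. Then*

$$b^k=M^{k-1}T_k(M)\,a^1 .$$

*If also $\theta_n^0=b_n^0p_n$ at the tails, then $a^k=M^{k-1}T_k(M)b^0$ and $b^k=M^kT_k(M)b^0$.*

Since $M$ exchanges heads and tails and these polynomials are odd or even, the values assigned to $a^1$ on tails or to $b^0$ on heads do not matter.

*Proof.* Each worker projects the mean of its inputs onto its line. At a tail $n$, the mean of $\mu^k$ over its links is orthogonal to $p_n$. This holds for $k=0$ by assumption, and for $k\ge1$ because $\mu^k=w^k-\theta_t^k$. Since $w^k=\theta_h^k+\mu^{k-1}$, we get $b^k=Ma^k$.

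By (3),

$$z^k=2\theta_t^k-\theta_t^{k-1}+(z^{k-1}-\theta_h^k).$$

At a head $n$, the mean of the last bracket is orthogonal to $p_n$. Hence $a^2=2Mb^1-a^1$, and $a^{k+1}=M(2b^k-b^{k-1})$ for $k\ge2$. It follows that

$$b^1=Ma^1,\qquad b^2=M(2M^2-I)a^1,\qquad b^{k+1}=M^2(2b^k-b^{k-1})\quad(k\ge2).$$

The recurrence $T_{k+1}(x)=2xT_k(x)-T_{k-1}(x)$ now gives the first formula. In the second case $a^1=Mb^0$, and substitution gives the other two. ∎

The second lemma constructs a bounded wave that focuses at iteration $k$. For a $C^1$ function $\psi$ on $[s,2s]$, put $\|\psi\|_{\rm var}=\max|\psi|+\int|\psi'|$. This norm is submultiplicative, and $\|\exp(i\xi)-1\|_{\rm var}\le3s$.

**Lemma 10.** *There are $G_0,c_0>0$ with the following property. Let $k,P$ be positive integers, and suppose that*

$$0<\varphi\le s\le k^{-1/2},\qquad\ell:=k\varphi^2/s^2\le P,\qquad G:=\sqrt{s\ell}\ge G_0 .$$

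*Put $\Xi=\frac\pi P\mathbb Z\cap[s,2s]$ and $\omega=\omega(\xi)=\arccos(\cos\varphi\cos\xi)$. There are real numbers $(\gamma_\xi)_{\xi\in\Xi}$ such that:*

*(a) for every integer $x$ and every $C^1$ function $\psi$,*

$$\Big|\sum_{\xi\in\Xi}\gamma_\xi\,\psi(\xi)\exp(i\xi x)\Big|\le\|\psi\|_{\rm var};$$

*(b) for $|x|\le1/(2s)$ and $j\in\{k-1,k\}$,*

$$\sum_{\xi\in\Xi}\gamma_\xi\,(\cos\omega)^j\cos(k\omega)\cos(\xi x)\ge c_0G .$$

*Proof.* Since $G^2\le sk\le1/s$, we have $s\le G_0^{-2}$. So $s$ is small when $G_0$ is large. Also $sP\ge G^2$.

Differentiating $\cos\omega=\cos\varphi\cos\xi$ twice gives

$$\omega''=\frac{\sin^2\varphi\,\cos\omega}{\sin^3\omega}.$$

On $[s,2s]$ we have $\sin^2s\le\sin^2\omega\le5s^2$, so $\omega''\asymp\varphi^2/s^3$.

We use van der Corput's second derivative test (Titchmarsh, 1986, Theorem 5.9). If $F$ is real and $C^2$ with $|F''|\asymp\Lambda$ on an interval of length $A$, then the sum of $\exp(iF(j))$ over the integers in that interval is $O(A\Lambda^{1/2}+\Lambda^{-1/2}+1)$.

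Apply this to $F(j)=\sigma k\,\omega(\pi j/P)+\pi jx/P$ with $\sigma\in\{1,-1,2\}$. Here $\Lambda=\ell/(sP^2)$ and $A\le sP$. For every interval $I\subseteq[s,2s]$, uniformly in $x$,

$$\Big|\sum_{\xi\in\Xi\cap I}\exp(i\sigma k\omega+i\xi x)\Big|=O\Big(G+\frac{sP}G+1\Big)\le C_1\frac{sP}G . \tag{6}$$

Define

$$\gamma_\xi=\frac{G}{C_1sP}\cos k\omega(\xi).$$

By (6) with $\sigma=\pm1$, the partial sums of $\gamma_\xi\exp(i\xi x)$ have modulus at most $1$. Summation by parts gives (a).

In (b) every term is nonnegative. We have $\cos(\xi x)\ge\cos1\ge\frac12$ and

$$(\cos\omega)^j\ge\exp\big(-k(\varphi^2+\xi^2)\big)\ge\exp(-5).$$

Finally, $|\Xi|\ge sP/\pi-1$. For large $G_0$, (6) with $\sigma=2$ gives

$$\sum_{\xi\in\Xi}\cos^2k\omega\ge\frac{|\Xi|}2-\frac{C_1sP}{2G}\ge\frac{sP}{10}.$$

This proves (b). ∎

## Appendix D. Proof of Theorem 6(i) and (ii)

We index the workers by $x=N-n$. The last tail is $x=0$, and the heads are the odd $x$.

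*Proof of statement (ii).* Apply Lemma 10 with

$$P=N-1,\qquad s=k^{-1/2},\qquad\ell=\min\{k,P\},\qquad\varphi=s\sqrt{\ell/k}.$$

Then $G\ge\Gamma(N,k)/\sqrt2$. Take $p_x=(\cos x\varphi,\sin x\varphi)$ and the saddle point $(0,0)$.

For $\xi\in\Xi$, the sequence $\cos\xi x$ is an eigenvector of $M$ with eigenvalue $\cos\omega$. The equation holds at both ends because $\xi P\in\pi\mathbb Z$. Initialize with $\lambda^0=0$ and

$$\theta_x^0=\Big(\sum_{\xi\in\Xi}\gamma_\xi\cos\xi x\Big)p_x .$$

Lemma 10(a) gives $\Delta\le1$. Lemmas 9 and 10(b) give $b_0^k\ge c_0G$. ∎

*Proof of statement (i).* Apply Lemma 10 with $\varphi=s=k^{-1/2}$ and $P=\ell=k$, so that $G=k^{1/4}$. Put $\alpha=1-s$. We will choose directions with

$$\langle p_0,p_1\rangle=\alpha\cos s,\qquad\langle p_x,p_{x+1}\rangle=\cos s\quad(x\ge1). \tag{7}$$

These conditions determine $M$, but they leave the sign of each turn free.

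*The wave.* For $\xi\in[s,2s]$, define $\beta(\xi)=(\alpha^{-1}-\alpha)\cot\xi$ and

$$u_\xi(0)=1,\qquad u_\xi(x)=\alpha\cos\xi x+\beta(\xi)\sin\xi x\quad(x\ge1).$$

We claim that $(Mu_\xi)(x)=\cos\omega\;u_\xi(x)$ for $0\le x\le N-2$.

- For $x\ge2$, this is the addition formula.
- For $x=1$, the same computation applies, since $\alpha u_\xi(0)$ is the value of $\alpha\cos\xi x+\beta\sin\xi x$ at $x=0$.
- For $x=0$, it follows from $\alpha u_\xi(1)=\cos\xi$.

Set $y=\frac1{42}\sum_\xi\gamma_\xi u_\xi$. The function $\beta$ is monotone with values in $[0,3]$, so $\|\alpha-i\beta\|_{\rm var}\le7$. Lemma 10(a) therefore gives

$$|y(x)|\le\tfrac16,\qquad|y(x+1)-y(x)|\le\tfrac s2\qquad(x\ge1).$$

Let $Q(t)=t^{k-1}T_k(t)$, which has degree $2k-1$. The value $(Q(M)y)(0)$ uses only the rows $x\le2k-2\le N-2$ of $M$. By the claim and Lemma 10(b),

$$(Q(M)y)(0)\ge c_0G/42. \tag{8}$$

*The lines.* Take $p_x=(\cos\chi_x,\sin\chi_x)$, with $\chi_1=\arcsin y(1)$. For $x\ge1$, set $\chi_{x+1}=\chi_x+s$ if $\arcsin y(x+1)\ge\chi_x$, and $\chi_{x+1}=\chi_x-s$ otherwise. The target $\arcsin y(x)$ moves by at most $s$ per step. By induction, $|\chi_x-\arcsin y(x)|\le s$ for all $x\ge1$. Finally, choose $\chi_0$ to satisfy (7).

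Give worker $x$ the line $\theta^\star+\mathbb Rp_x$, where $\theta^\star=(0,-1)$. The lines are not all parallel, so $\theta^\star$ is their only common point.

*The iterates.* Translate $\theta^\star$ to the origin. The zero initialization becomes $\theta_x^0=(0,1)$. At each head,

$$a_x^1=\sin\chi_x=y(x)+r(x),\qquad|r(x)|\le s .$$

Only the $k$ heads with $x\le2k-1$ contribute to $(Q(M)r)(0)$, so we may set $r=0$ elsewhere. The weighted Euclidean norm of $r$ is then at most $\sqrt{2k}\,s=\sqrt2$. Since $|Q|\le1$ on $[-1,1]$, we get $|(Q(M)r)(0)|\le\sqrt2$. By Lemma 9 and (8), for large $k$,

$$\mathcal E_k\ge b_0^k\ge\frac{c_0}{42}k^{1/4}-\sqrt2\ge c\,k^{1/4}.$$

The model of worker $x=1$ lies on $\mathbb Rp_1$. Therefore

$$\mathcal V_k\ge b_0^k\sqrt{1-\langle p_0,p_1\rangle^2}\ge b_0^k\sqrt s\ge c .\qquad∎$$

## Appendix E. Proof of Theorem 6(iii)

Put $\tau=L/\rho$ and $\bar\tau=\min\{1,\tau\}$. Let $\varepsilon\in(0,1)$ be a small absolute constant, chosen in Step 5. The implicit constants below do not depend on $\varepsilon$. Apply Lemma 10 with

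$$\varphi=s=\sqrt{\varepsilon\bar\tau/k},\qquad P=\ell=k,\qquad G=\sqrt{sk}=(\varepsilon\bar\tau k)^{1/4}.$$

The hypothesis on $k\bar\tau$ ensures $G\ge G_0$. We first work on the infinite chain $\mathbb Z$. The sequence

$$y_n=\frac16\sum_{\xi\in\Xi}\gamma_\xi\cos\xi n$$

has period $2k$. By Lemma 10(a), $|y_n|\le\frac16$, its first differences are at most $s/2$ in absolute value, and its second differences are $O(s^2)$.

*Step 1: The data.* Let $q_n=\sqrt{1-y_n^2}$ and

$$p_n=(q_n\cos\chi_n,\ q_n\sin\chi_n,\ y_n).$$

Here $\chi_0=0$, and the increments $\sigma_n=\chi_{n+1}-\chi_n\in(0,\pi)$ are defined by

$$4\sin^2\frac{\sigma_n}2=H_n:=\frac{4\sin^2(s/2)-(y_{n+1}-y_n)^2-(q_{n+1}-q_n)^2}{q_nq_{n+1}} .$$

This choice makes $\langle p_n,p_{n+1}\rangle=\cos s$. The bounds on $y$ give $s^2/2\le H_n\le2s^2$ and $H_{n+1}-H_n=O(s^3)$. Hence $\sigma_n=O(s)$ and $\sigma_{n+1}-\sigma_n=O(s^2)$. It follows that

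$$p_{n+1}-p_n=O(s),\qquad p_{n+1}-2p_n+p_{n-1}=O(s^2). \tag{9}$$

Let $\Pi_n=I-p_np_n^\top$ and $f_n(\theta)=\frac L2\|\Pi_n\theta\|^2$. Start every model at $v=(0,0,1)$, with zero multipliers. After a translation, this is the zero initialization for losses of the stated form, with $\theta^\star=-v$.

There is a rotation $\Omega$ fixing $v$ with $p_{n+2k}=\Omega p_n$. All vector families below have this symmetry, so their pointwise norms are periodic. Write $\|\cdot\|_*^2$ for $1/k$ times the sum of squared norms over one period. Summing (4) over a period shows that the maps in Lemma 1(ii) are nonexpansive in $\|\cdot\|_*$.

The iteration is linear. We split its initial data as $v=y_np_n+\Pi_nv$ and treat the two parts separately.

*Step 2: A constrained trajectory.* Replace $f_n$ by the indicator of $\mathbb Rp_n$, and start from $y_np_n$. By Lemmas 9 and 10(b),

$$b_n^k\ge c_0G/6\qquad\text{for even }n\text{ with }|n|\le1/(2s). \tag{10}$$

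We claim that the vectors $g_n$ of this trajectory satisfy

$$\|g\|_*=O(s)\qquad\text{in every round.} \tag{11}$$

At a tail in iteration $j$, we have $g_n=\sum_{e\ni n}\mu_e^j$. At a head in iteration $j+1$, we have $g_n=\sum_{e\ni n}(\theta_{t(e)}^j-\mu_e^j-\theta_n^{j+1})$. In both cases $g_n=\Pi_ng_n$. Summing (3) therefore gives

$$g_n=\Pi_n\big(U_{n-1}p_{n-1}+U_{n+1}p_{n+1}\big),$$

where $U=\sum_{r=1}^ja^r$ in the first case and $U=b^j+\sum_{r=1}^jb^r$ in the second.

By Lemma 9, $U$ is a polynomial in $M$ applied to $y$, and this formula defines $U$ on all of $\mathbb Z$. With $\zeta=\cos\omega\,\exp(i\omega)$, we have $|1-\zeta|=\sin\omega$. Hence

$$\Big|\sum_{r=1}^j(\cos\omega)^r\cos r\omega\Big|\le\Big|\sum_{r=1}^j\zeta^r\Big|\le\frac2{\sin\omega}=O(1/s)\qquad(\xi\in\Xi).$$

Since $\cos\omega\ge\frac12$ on $\Xi$, the Fourier multiplier taking $y$ to $U$ is $O(1/s)$ in both cases. All frequencies of $y$ are at most $2s$ in absolute value. Parseval's identity gives

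$$\|U\|_*=O(1/s),\qquad\|(U_{n+1}-U_{n-1})_n\|_*=O(1).$$

Now (11) follows from (9) and the identity

$$g_n=U_{n-1}\Pi_n(p_{n-1}-2p_n+p_{n+1})+(U_{n+1}-U_{n-1})\,\Pi_n(p_{n+1}-p_n).$$

*Step 3: Comparison with the quadratic losses.* Let tildes denote the trajectory for the quadratic losses, started from the same data $y_np_n$. At each worker, $\tilde g=\tau\Pi_n\tilde\theta$, $\Pi_n\theta=0$ and $g=\Pi_ng$. Thus

$$\langle\tilde\theta-\theta,\tilde g-g\rangle=\tau^{-1}\langle\tilde g,\tilde g-g\rangle\ge-\frac{\|g\|^2}{4\tau}.$$

By (4) and (11), each reflection increases the squared $\|\cdot\|_*$-distance between the trajectories by at most $O(s^2/\tau)$. By (2) and convexity of the squared norm, the quantity

$$\max\big\{\|\tilde w^j-w^j\|_*^2,\ \|\tilde z^j-z^j\|_*^2\big\}$$

increases by at most $O(s^2/\tau)$ per iteration. It starts at zero. Since $\theta_t^k=\frac12(w^k+z^k)$,

$$\|\tilde\theta_t^k-\theta_t^k\|_*^2=O(ks^2/\tau)=O(\varepsilon). \tag{12}$$

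*Step 4: The remaining initial data.* Let hats denote the trajectory for the quadratic losses started from $\Pi_nv$. Then $\hat w^0=\hat z^0=V$, where $V_e=\Pi_{t(e)}v$.

If both inputs of worker $n$ equal the same vector in the range of $\Pi_n$, its reflection multiplies them by $\kappa=(2-\tau)/(2+\tau)$. So $R_tV=\kappa V$. Comparing $V$ with the family $(\Pi_{h(e)}v)_e$ and using $\|\Pi_{n+1}-\Pi_n\|\le s$ gives $\|R_hV-\kappa V\|_*=O(s)$.

Put $\eta=(1+\kappa)/2$ and $\nu=(1+\kappa^2)/2$. In the norm $\|\cdot\|_*$,

$$\hat w^1=\eta V+O(s),\qquad\tfrac12(I+S)V=\nu V+O(s).$$

The map $\frac12(I+S)$ is linear and nonexpansive. Iterating it gives

$$\|\hat w^k\|_*=O\Big(\eta\nu^{k-1}+s+\frac{s\eta}{1-\nu}\Big).$$

Here $\eta/(1-\nu)=1/\tau+1/2\le3/(2\bar\tau)$, and $k\nu^{k-1}\le1/(1-\nu)$. Since $1/k\le s$,

$$\|\hat\theta_t^k\|_*\le\|\hat w^k\|_*=O(s/\bar\tau)=O(\varepsilon/G^2). \tag{13}$$

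*Step 5: Conclusion.* The actual tail models are $\tilde\theta_n^k+\hat\theta_n^k$. By (12) and (13), their squared distances from $b_n^kp_n$ sum to $O(\varepsilon k)$ over one period.

The window in (10) lies within one period and contains at least $1/(4s)$ tails. For one of them, the squared distance is therefore $O(\varepsilon ks)=O(\varepsilon G^2)$. Choose $\varepsilon$ so small that this distance is at most $c_0G/12$. By (10), the error of this tail is at least $c_0G/12$.

Shift the indices by an even integer so that this tail becomes worker $2k+2$, and keep workers $1,\dots,N$. Both ends are at distance at least $2k$ from it. The induction in the proof of Lemma 2 shows that its $k$-th iterate is unchanged. Consecutive directions $p_n$ are not parallel, so the sum of the losses has a unique minimizer. ∎

## Appendix F. Proof of Theorem 8

By the first claim of Lemma 4, Algorithm 1 is

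$$w^{k+1}=\frac1{k+1}\,w^1+\frac k{k+1}\,Sw^k .$$

We use two results on this iteration for a nonexpansive map $S$ on a Hilbert space with a fixed point $w^\star$. It converges to a fixed point (Wittmann, 1992), and $\|Sw^k-w^k\|_2\le2\|w^1-w^\star\|_2/k$ (Lieder, 2021).

At a fixed point $w$, all models agree by Lemma 4, and their optimality conditions are (1) with $\mu=w-\theta_t$. Continuity of the responses proves the convergence claim.

For $k=1$, the bounds follow from (5). Put $D=\sqrt m\,\Delta$. As in Lemma 1, $\|w^1-w^\star\|_2\le D$, and induction gives $\|w^j-w^\star\|_2\le D$ for all $j$. For $k\ge2$, Lemma 4 applied to $w^k$ and $w^{k-1}$ gives

$$\mathcal E_k^2\le\Delta^2\Big(1+\frac{2m}{k-1}\Big). \tag{14}$$

Moreover,

$$\|w^k-w^{k-1}\|_2\le\frac{\|w^1-w^{k-1}\|_2}k+\frac{k-1}k\|Sw^{k-1}-w^{k-1}\|_2\le\frac{4D}k .$$

Since $\theta_h^k-\theta_t^k=\frac12(Sw^{k-1}-w^{k-1})+J_tw^{k-1}-J_tw^k$, it follows that

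$$\mathcal V_k\le\frac D{k-1}+\frac{4D}k\le\frac{6\sqrt m\,\Delta}k. \tag{15}$$

The proof of Lemma 2 applies to Algorithm 1, because each anchor $w_e^1$ is local to its link. We may therefore take $m\le4\min\{k,N\}$. Then (14) gives $\mathcal E_k^2\le17\Delta^2$, and (15) gives the stated bound on $\mathcal V_k$. ∎
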